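# The Sharp Metric-Entropy Sample Complexity of RLHF Reward Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many Bradley–Terry comparisons are needed to learn an $\varepsilon$-optimal policy, in the worst case over reward classes whose $L^2$ metric entropy is at most a given function $H$. Let $C$ be the single-policy concentrability, $B$ the reward bound, and $\kappa=\sigma(2B)(1-\sigma(2B))$. For $C\ge4$ and $\varepsilon\lesssim1/\log^2(2B)$, the answer is

$$\frac{C}{\kappa\varepsilon^2}\,H\!\Big(\frac{\varepsilon}{\sqrt C}\Big)\;+\;\frac{C}{\kappa\varepsilon}\sum_{\substack{s=2B,\,B,\,B/2,\dots\\ s\ge2}}\frac1s\,H\!\Big(se^{-s/2}\sqrt{\frac{\varepsilon}{C}}\Big),$$

up to absolute constants in front of and inside $H$. No growth condition on $H$ is needed. The second term arises because sparse spikes in a reward can imitate a uniform shift of it. For $H(t)\asymp t^{-\beta}$, this term raises the curvature cost from $\kappa^{-1}$ to $\kappa^{-1-\beta/2}B^{-1-\beta}$. Under bracketing entropy, the first term alone is sharp. These results replace a recently claimed rate $\Theta(C^2H(\varepsilon/C)/(\kappa\varepsilon^2))$, which we show fails both as an upper bound and as a lower bound. Our upper bound controls a Jensen gap by mutual information at several scales. Our lower bound hides spikes of several heights by soft covering.

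## 1 Introduction

In reinforcement learning from human feedback (RLHF), a reward is fitted to pairwise comparisons and then optimised. Comparisons are costly, so one wants to know how their number depends on the size of the reward class, the coverage $C$, and the smallest slope $\kappa$ of the logistic link.

Zhu et al. (2023) studied linear rewards. For general classes, Zhan et al. (2023) proved an upper bound of order $C\kappa^{-2}\varepsilon^{-2}$ times a uniform bracketing entropy at scale $1/N$. The manuscript *Sample Complexity of RLHF Reward Learning under General Reward Classes*, cited below as [A], seeks a matching bound in terms of the $L^2$ metric entropy $\mathcal H$. Its Theorem 6 asserts that the sample complexity of every class satisfying its assumptions is

$$\Theta\big(C^2\,\mathcal H(\mathcal R,\varepsilon/C)\,/\,(\kappa\varepsilon^2)\big).\tag{1}$$

We find the sharp bound in that model, and it has a different form.

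**Contributions.**

1. **Matching bounds for every entropy profile** (Theorem 5). The formula in the abstract is an upper bound for every class, without the saturation assumption of [A]. For every $H$, it is attained by a class satisfying all the assumptions of [A]. Its first term improves (1) from $C^2$ to $C$, and from scale $\varepsilon/C$ to scale $\varepsilon/\sqrt C$.

2. **A separation between metric and bracketing entropy** (Theorem 7, Corollary 13). The second term is absent under bracketing entropy. Under metric entropy, it can exceed both the first term and (1) by a factor exponential in $B$.

3. **A multiscale Jensen-gap inequality** (Lemma 8). This gives the exact dependence on $B$, including its polynomial factors.

4. **Corollaries** (Section 6). We obtain the sharp rate for reward estimation under polynomial entropy and the sharp threshold for $L^2$ misspecification. For Sobolev rewards of smoothness $\nu$ in dimension $d$, the coverage factor $C^{2+d/\nu}$ of [A] becomes $C$, which is optimal.

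**Scope.** As in the minimax problem of [A], the learner knows the sampling distribution and the problem parameters. Our estimator comes from a minimax theorem, and we make no computational claim. The general lower bound is a worst case over classes of given entropy. Section 2.1 explains why it has to be.

## 2 Problem Setup

**Preference data.** A context $x\sim\mathcal D$ is drawn, followed by a pair $(a_0,a_1)\sim\mu(\cdot\mid x)$ from a countable action set. We also write $\mu$ for the law of $Z=(x,a_0,a_1)$, and $\tilde\mu$ for the law of $(x,a_1)$. Let $\Delta_r(Z)=r(x,a_1)-r(x,a_0)$. Under reward $r$, the label is $Y\sim\mathrm{Ber}(\sigma(\Delta_r(Z)))$, where $\sigma(u)=1/(1+e^{-u})$. The dataset $D_N$ consists of $N$ independent copies of $(Z,Y)$. A *problem* is a known triple $(\mathcal D,\mu,\mathcal R)$, with the true reward in $\mathcal R$.

**Policy regret.** Put $\mathrm{Reg}_r(\pi)=\mathbb E[\max_a r(x,a)-r(x,\pi(x))]$ and

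$$N^\star(\mathcal R,\varepsilon)=\min\Big\{N:\ \inf_{\hat\pi}\sup_{r\in\mathcal R}\mathbb P_r[\mathrm{Reg}_r(\hat\pi)>\varepsilon]\le\tfrac14\Big\}.$$

Learners and policies may be randomised.

**Complexity measure.** Let $\mathcal H(\mathcal R,t)$ be the logarithm of the least number of $L^2(\tilde\mu)$ balls of radius $t$ that cover $\mathcal R$. Define $\mathcal H_\infty$ in the same way for the supremum norm. Define $\mathcal H_{[\,]}$ using brackets $\{r:l\le r\le u\}$ with $\|u-l\|_{L^2(\tilde\mu)}\le t$.

**Regularity.** Fix $B,C\ge1$. All problems satisfy the following assumptions.

**Assumption 1** (Boundedness). $\|r\|_\infty\le B$ for all $r\in\mathcal R$.

**Assumption 2** (Coverage). For all $r\in\mathcal R$ and all $x$, the function $r(x,\cdot)$ attains its maximum in the finite set $\mathcal A_C(x)=\{a:\tilde\mu(a\mid x)\ge1/C\}$.

**Assumption 3** (Design). The law of $(a_0,a_1)$ given $x$ is symmetric, and one of the following holds:

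- (a) $r(x,a_0)+r(x,a_1)=0$ on the support of $\mu$, for all $r\in\mathcal R$;
- (b) $a_0$ and $a_1$ are independent given $x$.

A *profile* is a nonincreasing function $H:(0,\infty)\to[4\log2,\infty]$. Let $N^\star(H,\varepsilon)$ be the supremum of $N^\star(\mathcal R,\varepsilon)$ over problems with $\mathcal H(\mathcal R,t)\le H(t)$ for all $t$.

Throughout,

$$b=2B,\qquad \kappa=\sigma'(b)\in[e^{-b}/4,\,e^{-b}],\qquad S=\{b,b/2,b/4,\dots\}\cap[2,\infty).$$

Thus $|S|=\lfloor\log_2b\rfloor$, and $se^{-s/2}$ is decreasing on $S$. The letter $K$ denotes an absolute constant that may change between occurrences. We write $\mathrm{kl}$ for the Bernoulli relative entropy. Taylor's theorem for $\log(1+e^u)$ gives

$$\mathrm{kl}(\sigma(v)\,\|\,\sigma(u))=\tfrac12\sigma'(w)(u-v)^2\quad\text{for some $w$ between $u$ and $v$}.\tag{2}$$

### 2.1 On the Assumptions

The model of [A] requires Assumptions 1, 2 and 3(a). It also requires that $\mathcal R=-\mathcal R$, and that $\mathcal R$ contain rewards with $|\Delta_r|$ uniformly as close to $2B$ as desired. We call such a problem *saturated*. Our upper bounds use neither extra condition. Our lower bounds are all proved on saturated problems, with covers whose centres lie in the class.

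Saturation does not make large entropy an obstacle to learning.

**Proposition 4.** *For every $B\ge1$ and $C\ge4$, there are saturated problems of arbitrarily large entropy with $N^\star(\mathcal R,\varepsilon)\le3$ for all $\varepsilon>0$.*

*Proof.* Take actions $\pm1,\pm2$. Compare $1$ with $-1$ or $2$ with $-2$, each with probability $1/2$ and in random order. Let $\mathcal R$ consist of the rewards $r(x,\pm1)=\pm g(x)$, $r(x,\pm2)=\pm B$, with $|g|\le B$ arbitrary, and their negatives. One of $\pm2$ is optimal in every context. Play the winner of the first comparison between them. With three samples, this fails with probability at most $1/8+\sigma(-2)<1/4$. □

So entropy cannot give a lower bound for each individual class, and the lower bound in (1) is false. Its proof in [A, Lemma 12] infers small reward error from small regret, whereas [A, equation 9] gives only the converse.

## 3 Main Results

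### 3.1 Matching Sample Complexity

For a profile $H$ and $\lambda>0$, define

$$\Phi_\lambda=\frac{C}{\kappa\varepsilon^2}\,H\!\Big(\frac{\lambda\varepsilon}{\sqrt C}\Big)+\frac{C}{\kappa\varepsilon}\sum_{s\in S}\frac1s\,H\!\Big(\lambda se^{-s/2}\sqrt{\frac\varepsilon C}\Big).\tag{3}$$

**Theorem 5** (Metric entropy). *There are absolute constants $c,k_1,k_2>0$ such that the following hold for every profile $H$ and every $B\ge1$.*

*(i) If $C\ge1$ and $0<\varepsilon\le1$, then $N^\star(H,\varepsilon)\le k_2\Phi_c$.*

*(ii) If $C\ge4$ and $0<\varepsilon\le\min\{1/64,|S|^{-2}\}$, then $N^\star(H,\varepsilon)\ge k_1\Phi_{64}$.*

*(iii) If $C\ge4$ and $0<\varepsilon\le1/64$, the bound in (ii) holds with the sum over $S$ replaced by its largest term.*

*The lower bounds hold already for saturated problems with four actions and finite $\mathcal R$.*

**Remark 6.** If $\varepsilon\le b^2e^{-b}$, every radius in the sum is at least $\lambda\varepsilon/\sqrt C$. Since $\sum_{s\in S}1/s\le1$, the first term then dominates. This regime requires accuracy exponentially small in $B$.

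Stronger notions of entropy remove the second term at every accuracy.

**Theorem 7** (Bracketing and uniform entropy). *For every problem and $0<\varepsilon\le1$,*

$$N^\star(\mathcal R,\varepsilon)\le\frac{k_2C}{\kappa\varepsilon^2}\Big(1+\min\big\{\mathcal H_{[\,]}(\mathcal R,c\varepsilon/\sqrt C),\ \mathcal H_\infty(\mathcal R,c\varepsilon)\big\}\Big).$$

*Both bounds are sharp for $C\ge4$ and $\varepsilon\le1/64$. The supremum of $N^\star$ over saturated problems with $\mathcal H_{[\,]}\le H$ is at least $k_1C\,H(64\varepsilon/\sqrt C)/(\kappa\varepsilon^2)$. Over those with $\mathcal H_\infty\le H$, it is at least $k_1C\,H(64\varepsilon)/(\kappa\varepsilon^2)$.*

### 3.2 The Jensen-Gap Lemma

Bayesian prediction averages probabilities, while an $L^2$ cover controls their logarithms. The next lemma bounds the difference between the two averages. Write $\mathsf D(p\|q)=p\log(p/q)-p+q\ge0$, so that

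$$\mathrm{kl}(p\|q)=\mathsf D(p\|q)+\mathsf D(1-p\|1-q).$$

**Lemma 8** (Multiscale Jensen gap). *Let $X$ be a random variable with $\kappa\le e^X\le1$, and let $(\mathcal G_s)_{s\in S}$ be arbitrary sub-$\sigma$-fields. Put*

$$G=\log\mathbb Ee^X-\mathbb EX,\qquad I_s=\mathbb E\,\mathsf D\big(\mathbb E[e^X\mid\mathcal G_s]\,\big\|\,\mathbb Ee^X\big),\qquad v_s=\mathbb E\,\mathrm{Var}(X\mid\mathcal G_s).$$

*Then*

$$G+G^2\le K\Big(\mathrm{Var}X+\sum_{s\in S}\frac{I_s}{\kappa s}+\sum_{s\in S,\ s<b}s^2e^{s/2}v_s+\frac{v_b}{\kappa b^2}\Big).$$

*Proof sketch.* Beyond a variance term, the gap comes from the upper tail of $X$. An excursion of height about $s$ is either predicted by $\mathcal G_s$, and charged to $I_s/s$, or it is not, and is charged to $v_s$. Appendix A.1 gives the proof.

## 4 Upper Bound

**Estimator.** Draw $r$ from a finitely supported prior on $\mathcal R$, and form the logit of the posterior predictive probability:

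$$\hat f_n(z)=\sigma^{-1}\big(\mathbb E[\sigma(\Delta_r(z))\mid D_n]\big)\in[-b,b].$$

As in Yang and Barron (1999), we average over the sample size. Let $n$ be independent and uniform on $\{0,\dots,N-1\}$, and put $Z=Z_{n+1}$.

**Lemma 9** (Two-part error bound). *For every such prior and all $t,\alpha>0$ with $t^2\le\alpha$, there are $U,V\ge0$ with $|\hat f_n(Z)-\Delta_r(Z)|\le U+V$ and*

$$\mathbb EU^2\le K\Big(t^2+\frac{\mathcal H(\mathcal R,t)}{\kappa N}\Big),\qquad \mathbb E[V+V^2]\le K\Big(\alpha+\frac1{\kappa N}\sum_{s\in S}\frac{\mathcal H(\mathcal R,se^{-s/2}\sqrt\alpha)}{s}\Big).$$

The bound is uniform in the prior, so a minimax theorem yields one estimator that works for all $r\in\mathcal R$.

**From reward error to policy regret.** We use a loss that ignores small errors.

**Lemma 10** (Plug-in policy). *From any bounded measurable $f$ one can construct a policy $\pi_f$ such that, for all $r\in\mathcal R$ and $\tau>0$,*

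$$\mathrm{Reg}_r(\pi_f)\le2\tau+2C\,\mathbb E_\mu(|f-\Delta_r|-\tau)_+.$$

For regret $\varepsilon$, it therefore suffices that $\mathbb EU^2\lesssim\varepsilon^2/C$ and $\mathbb EV\lesssim\varepsilon/C$. These two requirements produce the two terms of (3). The proofs are in Appendices A.2–A.4.

## 5 Lower Bound

Let $C\ge4$ and $\gamma=64\varepsilon\le1$. The actions are $\pm1,\pm2$. In every context, $1$ is compared with $-1$ with probability $2/C$, and otherwise $2$ is compared with $-2$. The order is uniformly random. Every action then has $\tilde\mu(a\mid x)\ge1/C$.

For a function $g$ of the context with values in $[0,b]$, define

$$r_g(x,\pm1)=\pm\big(B-g(x)/2\big),\qquad r_g(x,\pm2)=\pm(B-\gamma/4).$$

Let $r_\dagger(x,\pm1)=r_\dagger(x,\pm2)=\pm B$. For any family $\mathcal W$ of such functions, the class

$$\mathcal R(\mathcal W)=\{\pm r_g:g\in\mathcal W\}\cup\{\pm r_\dagger\}$$

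gives a saturated problem. We use three properties.

- **Distances.** $\|r_g-r_{g'}\|^2_{L^2(\tilde\mu)}=\|g-g'\|^2_{L^2(\mathcal D)}/(2C)$.
- **Regret.** Action $1$ is optimal where $g=0$, and action $2$ is optimal where $g=\gamma$. In either case every other action loses at least $\gamma/4=16\varepsilon$.
- **Information.** Only comparisons of $\pm1$ depend on $g$. Such a comparison is an *upset*, meaning that $-1$ wins, with probability $P(g(x))$, where $P(u)=\sigma(u-b)$.

The first term of (3) comes from Assouad's method, placed at the boundary of the reward range as in [A].

**Lemma 11** (Boundary hypercube). *Partition the contexts into $m$ cells of equal probability. Let $0\le\psi_j\le1$ vanish outside cell $j$ and equal $1$ on at least half of its mass. For $\mathcal W=\{\gamma\sum_j\omega_j\psi_j:\omega\in\{0,1\}^m\}$,*

$$N^\star(\mathcal R(\mathcal W),\varepsilon)\ge Cm/(48\kappa\gamma^2).$$

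The second term needs a different construction.

**Lemma 12** (Hidden spikes). *Let $H$ be a finite profile and let $\emptyset\ne S'\subseteq S$. Put $t_s=64se^{-s/2}\sqrt{\varepsilon/C}$ and $\Sigma=\sum_{s\in S'}H(t_s)/s$. If $\Sigma\ge64|S'|^2$, there are a context distribution and a finite family $\mathcal W$ with $\mathcal H(\mathcal R(\mathcal W),\cdot)\le H$ and*

$$N^\star(\mathcal R(\mathcal W),\varepsilon)\ge C\Sigma/(1536\,\kappa\gamma).$$

*Proof sketch.* Let $g$ equal $s$ on a fraction of about $\gamma e^{-s}$ of the contexts and $0$ elsewhere. Its average upset rate can be made equal to that of $g\equiv\gamma$, although its optimal action is different in most contexts. The spike has norm at most $t_s$, so the class can hold about $e^{H(t_s)}$ candidate spike sets. An upset on the spike reveals about $s$ nats about the set. The learner must therefore see about $H(t_s)/s$ such upsets, and they occur at a rate of order $\kappa\gamma/C$. Appendices A.5–A.7 give the full proofs.

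## 6 Corollaries

The proofs are in Appendix A.8.

**Corollary 13** (Polynomial entropy). *Let $H(t)=\max\{4\log2,t^{-\beta}\}$ with $\beta>0$. For $B\ge1$, $C\ge4$ and $\varepsilon\le1/64$,*

$$N^\star(H,\varepsilon)\asymp_\beta\frac{C^{1+\beta/2}}{\kappa\,\varepsilon^{2+\beta}}+\frac1{B^{1+\beta}}\Big(\frac{C}{\kappa\varepsilon}\Big)^{1+\beta/2}.$$

*In particular, the upper bound in (1) is false, even for saturated problems.*

For reward estimation, the larger power of $\kappa^{-1}$ persists as the target error tends to zero.

**Corollary 14** (Reward estimation). *Take the same $H$ and $\delta\le1/256$. Consider the number of samples needed to achieve $\|\hat f-\Delta_r\|_{L^2(\mu)}\le\delta$ with probability $3/4$. Its supremum over problems with entropy at most $H$ and unrestricted $C$ is*

$$\Theta_\beta\big(\kappa^{-1-\beta/2}\,B^{-1-\beta}\,\delta^{-2-\beta}\big).$$

**Corollary 15** (Linear, low-rank and Sobolev rewards). *Let $\varepsilon\le1$.*

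*(a) If $\mathcal R$ lies in a $d$-dimensional linear space, then $N^\star\lesssim Cd\log(2B/\varepsilon)/(\kappa\varepsilon^2)$.*

*(b) Suppose $r(x,a)=\psi(x)^\top M\varphi(a)$, where the features lie in the unit ball of $\mathbb R^d$, $\|M\|_F\le B$ and $\mathrm{rank}\,M\le k$. Then $N^\star\lesssim Ckd\log(2B/\varepsilon)/(\kappa\varepsilon^2)$.*

*(c) Suppose the action set $\mathcal A$ is finite and $\|r(\cdot,a)\|_{W^{\nu,2}([0,1]^d)}\le R$ for all $a$, where $\nu>d/2$ is an integer and $R\ge2B$. Then*

$$N^\star\lesssim_{\nu,d,|\mathcal A|}\frac{C}{\kappa\varepsilon^2}\Big(\frac R\varepsilon\Big)^{d/\nu}.$$

*For $C\ge4$ and $\varepsilon\le1/64$, this order is attained by uniform contexts, the design of Section 5, and the class of all such rewards satisfying Assumptions 1 and 3(a).*

**Corollary 16** (Misspecification). *Suppose every $r\in\mathcal R$ is within $L^2(\tilde\mu)$ distance $\zeta$ of a working class $\mathcal R_0$ whose entropy is at most $H$. Put*

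$$\varepsilon_\zeta=\sqrt C\,\zeta+C\zeta^2/(\kappa B^2).$$

*If $K\varepsilon_\zeta\le\varepsilon\le1$, then $N^\star(\mathcal R,\varepsilon)\le k_2\Phi_{c/2}$. If $C\ge4$ and $\varepsilon\le\min\{1/64,\varepsilon_\zeta/K\}$, then $N^\star(\mathcal R,\varepsilon)$ can be arbitrarily large, even with $|\mathcal R_0|\le16$.*

## 7 Related Work

**RLHF theory.** The model, the question and the use of boundary instances are taken from [A]. Zhan et al. (2023) treat general reward classes with a factor $\kappa^{-2}$ in the sample size. Huang et al. (2024) treat finite policy classes with a factor of order $\kappa^{-4}$. Both allow weaker forms of coverage than ours. Ren and Xie (2026) study horizon and coverage for trajectory preferences, with the link held fixed. None of these works gives a bound in population $L^2$ entropy. To our knowledge, the second term of (3) is new both as an upper bound and as a lower bound.

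**Dueling bandits.** Zhang et al. (2026) remove $\kappa^{-1}$ from the leading regret term for general classes by choosing comparisons adaptively. Our comparisons are fixed in advance.

**Statistical learning tools.** Bounding predictive risk by the entropy of a net is due to Yang and Barron (1999). Asadi et al. (2018) use mutual information with nets at several scales to bound generalisation error. Lattimore and Szepesvári (2019) pass from Bayesian information bounds to minimax bounds, as we do. Our lower bounds use the methods of Assouad and Le Cam (Yu, 1997), and the truncation argument for soft covering (Wyner, 1975; Han and Verdú, 1993). Bilodeau et al. (2023) observe that $L^2$ entropy does not tightly control the Hellinger entropy governing conditional density estimation. Theorem 5 quantifies a related mismatch for logits and policy regret.

**Offline RL and coverage.** Linear dependence on single-policy concentrability is known from Rashidinejad et al. (2021) and, for preferences, from Zhan et al. (2023). Di et al. (2026) characterise individual convex offline bandit classes up to doubly logarithmic factors. They use Gaussian reward observations, where no link curvature arises.

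## 8 Discussion and Open Problems

**Coarse accuracy.** For $|S|^{-2}<\varepsilon\le1/64$ and a general profile, our bounds can differ by a further factor of order $\log(2B)$. This loss does not occur for polynomial profiles. Our lower bounds do not cover $C<4$.

**Restricted problems.** The upper bounds hold for independent pairs and for convex classes. We have not determined the sharp entropy formula within either subfamily.

**Algorithms.** It remains open to attain (3) with an explicit estimator that is not obtained through a minimax theorem.

## References

[A] Anonymous. Sample complexity of RLHF reward learning under general reward classes. Manuscript under review.

A. R. Asadi, E. Abbe and S. Verdú. Chaining mutual information and tightening generalization bounds. arXiv:1806.03803, 2018.

B. Bilodeau, D. J. Foster and D. M. Roy. Minimax rates for conditional density estimation via empirical entropy. *Annals of Statistics*, 2023.

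M. S. Birman and M. Z. Solomjak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Math. USSR-Sbornik*, 2:295–317, 1967.

Q. Di, Q. Zhao, K. Ji and Q. Gu. Decision-entropy modulus: Sharp complexity characterizations for offline bandits. arXiv:2612.44285, 2026.

K. Fan. Minimax theorems. *Proc. Natl. Acad. Sci. USA*, 39:42–47, 1953.

T. S. Han and S. Verdú. Approximation theory of output statistics. *IEEE Trans. Inform. Theory*, 39:752–772, 1993.

A. Huang, W. Zhan, T. Xie, J. D. Lee, W. Sun, A. Krishnamurthy and D. J. Foster. Correcting the mythos of KL-regularization. arXiv:2407.13399, 2024.

T. Lattimore and C. Szepesvári. An information-theoretic approach to minimax regret in partial monitoring. *COLT*, 2019.

P. Rashidinejad, B. Zhu, C. Ma, J. Jiao and S. Russell. Bridging offline reinforcement learning and imitation learning: A tale of pessimism. *NeurIPS*, 2021.

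X. Ren and T. Xie. When does trajectory-level supervision permit efficient offline reinforcement learning? arXiv:2606.18531, 2026.

A. D. Wyner. The common information of two dependent random variables. *IEEE Trans. Inform. Theory*, 21:163–179, 1975.

Y. Yang and A. Barron. Information-theoretic determination of minimax rates of convergence. *Annals of Statistics*, 27:1564–1599, 1999.

B. Yu. Assouad, Fano, and Le Cam. In *Festschrift for Lucien Le Cam*, 423–435, 1997.

W. Zhan, M. Uehara, N. Kallus, J. D. Lee and W. Sun. Provable offline preference-based reinforcement learning. arXiv:2305.14816, 2023.

C. Zhang, X. Li, Q. Di, W. Zhang and Q. Gu. Saturation-insensitive dueling bandits with general function approximation. arXiv:2609.33011, 2026.

B. Zhu, M. I. Jordan and J. Jiao. Principled reinforcement learning with human feedback from pairwise or $K$-wise comparisons. *ICML*, 2023.

## A Full Proofs

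### A.1 Proof of Lemma 8

Put $\bar p=\mathbb Ee^X$, $u=X-\log\bar p$ and $\Gamma=4+G$. Then $G\ge0$, $\mathbb Ee^u=1$, $\mathbb Eu=-G$ and $e^u\le1/\bar p$. Moreover,

$$\bar p=e^{G+\mathbb EX}\ge\kappa e^G,\qquad \Gamma^ke^{-G}\le4^k\quad(0\le k\le4).\tag{4}$$

**Reduction to the tail.** The function $(e^w-1-w)/w^2$ is increasing on $\mathbb R$. Hence, for every real $w$,

$$e^w\mathbf 1\{w\le\Gamma\}\le1+w+w^2e^\Gamma/\Gamma^2.$$

Apply this to the centred variable $w=u+G$. It gives $\mathbb E[e^u;u\le4]\le e^{-G}+e^4\,\mathrm{Var}X/\Gamma^2$. Since $1-e^{-G}\ge G/(1+G)$, we obtain

$$G+G^2\le\Gamma^2(1-e^{-G})\le e^4\,\mathrm{Var}X+\Gamma^2\,\mathbb E[e^u;u>4].\tag{5}$$

**One band.** Fix $s\in S$ and $4\le l<l'\le\infty$. Let $q=\mathbb E[e^u\mid\mathcal G_s]$, so that $I_s=\bar p\,\mathbb E[q\log q-q+1]$. On $\{\log q\ge l/2\}$ we have $q\log q-q+1\ge ql/4$. Therefore

$$\mathbb E[e^u;\log q\ge l/2]=\mathbb E[q;\log q\ge l/2]\le4I_s/(\bar pl).$$

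On $\{\log q<l/2\}$, Jensen's inequality gives $\mathbb E[u\mid\mathcal G_s]<l/2$. By Chebyshev's inequality, $\mathbb P[u>l,\ \log q<l/2]\le4v_s/l^2$. Thus

$$\mathbb E[e^u;\,l<u\le l']\le\frac{4I_s}{\bar pl}+\frac{4v_s}{l^2}\min\{e^{l'},1/\bar p\}.\tag{6}$$

**Summing the bands.** Let $s_0$ be the least element of $S$ that is at least $4\Gamma$, or $s_0=b$ if there is none. In both cases $s_0\le8\Gamma$. For $s\in S$ with $s\ge s_0$, set

$$l_s=\begin{cases}4,&s=s_0,\\ s/4,&s>s_0,\end{cases}\qquad l'_s=\begin{cases}s/2,&s<b,\\ \infty,&s=b.\end{cases}$$

The intervals $(l_s,l'_s]$ partition $(4,\infty)$, and $l_s\ge\max\{4,s/(2\Gamma)\}$. If $s_0\le s<b$, then also $\Gamma\le s/4$.

Apply (6) to each interval and multiply by $\Gamma^2$. By (4), the information term is at most

$$8\Gamma^3e^{-G}I_s/(\kappa s)\le512\,I_s/(\kappa s).$$

For $s<b$, the variance term is at most $\Gamma^2e^{s/2}v_s/4\le s^2e^{s/2}v_s$. For $s=b$, it is at most

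$$16\Gamma^4e^{-G}v_b/(\kappa b^2)\le4096\,v_b/(\kappa b^2).$$

Substitution in (5) proves the lemma. □

### A.2 Proof of Lemma 9

Take minimal covers of $\mathcal R$ at radius $t$ and at each radius $\eta_s=se^{-s/2}\sqrt\alpha$. Let $T_0$ and $T_s$ be the indices of the first balls containing $r$. If a covering number is infinite, use $r$ itself as the index.

Let $\mathcal G_0$ be generated by $(n,D_n,Z,T_0)$, and let $\mathcal G_s$ be generated by $\mathcal G_0$ and $T_s$. Write

$$f=\Delta_r(Z),\quad \hat p=\sigma(\hat f_n(Z)),\quad p_0=\mathbb E[\sigma(f)\mid\mathcal G_0],\quad p_s=\mathbb E[\sigma(f)\mid\mathcal G_s],\quad f_0=\sigma^{-1}(p_0).$$

**Information.** Each $Z_{i+1}$ is independent of $(r,D_i)$. The chain rule gives

$$\mathbb E\,\mathrm{kl}(p_0\|\hat p)=\frac1N\sum_{i=0}^{N-1}I(T_0;Y_{i+1}\mid D_i,Z_{i+1})=\frac{I(T_0;D_N)}N.$$

In the same way,

$$\mathbb E\,\mathrm{kl}(p_s\|p_0)=\frac{I(T_s;D_N\mid T_0)}N\le\frac{\mathcal H(\mathcal R,\eta_s)}N.\tag{7}$$

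Both $f_0$ and $\hat f_n(Z)$ lie in $[-b,b]$. By (2), for any function $T_0$ of $r$ taking at most $M$ values,

$$\mathbb E(\hat f_n(Z)-f_0)^2\le2\log M/(\kappa N).\tag{8}$$

**Approximation.** Pair symmetry gives $\|\Delta_r-\Delta_{r'}\|_{L^2(\mu)}\le2\|r-r'\|_{L^2(\tilde\mu)}$. The conditional mean predicts $f$ at least as well as the centre of the covering ball does. Since $Z$ is independent of $r$,

$$\mathbb E\,\mathrm{Var}(f\mid\mathcal G_0)\le4t^2,\qquad \mathbb E\,\mathrm{Var}(f\mid\mathcal G_s)\le4\alpha s^2e^{-s}.\tag{9}$$

Let $X^\pm=\log\sigma(\pm f)$. These are $1$-Lipschitz functions of $f$, so they also satisfy (9). In addition, $\kappa\le e^{X^\pm}\le1$ and $f=X^+-X^-$.

**Decomposition.** Put $G^\pm=\log\mathbb E[e^{X^\pm}\mid\mathcal G_0]-\mathbb E[X^\pm\mid\mathcal G_0]\ge0$. Then

$$f_0=\mathbb E[f\mid\mathcal G_0]+G^+-G^-.$$

We may therefore take

$$U=|\hat f_n(Z)-f_0|+|f-\mathbb E[f\mid\mathcal G_0]|,\qquad V=G^++G^-.$$

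The bound on $U$ follows from (8) and (9).

For $V$, apply Lemma 8 to $X^\pm$ under the finitely supported posterior given $\mathcal G_0$, and take expectations. The information terms are bounded by (7), and the variances by (9). This yields

$$\mathbb E[V+V^2]\le K\Big(t^2+\sum_{s\in S}\frac{\mathcal H(\mathcal R,\eta_s)}{\kappa Ns}+\alpha\sum_{s\in S}s^4e^{-s/2}+\frac{\alpha e^{-b}}\kappa\Big).$$

Here $t^2\le\alpha$ and $e^{-b}/\kappa\le4$. Also $\sum_{s\in S}s^4e^{-s/2}\le K\sum_{s\in S}1/s\le K$. □

### A.3 Proof of Lemma 10

Let $\theta=1/2$ under Assumption 3(a), and $\theta=1$ under 3(b). In either case,

$$\theta\,\mathbb E_\mu[\Delta_r\mid x,a_1=a]=r(x,a)-c_r(x)$$

for some function $c_r$. Let $\pi_f(x)$ maximise $\mathbb E_\mu[f\mid x,a_1=a]$ over $a\in\mathcal A_C(x)$. Put $e(x,a)=\theta\,\mathbb E_\mu[f-\Delta_r\mid x,a_1=a]$. By Assumption 2, the regret at $x$ is at most

$$2\max_{a\in\mathcal A_C(x)}|e(x,a)|\le2\tau+2C\sum_a\tilde\mu(a\mid x)\,(|e(x,a)|-\tau)_+.$$

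Average over $x$ and apply Jensen's inequality, using $\theta\le1$. □

### A.4 Proof of the Upper Bounds in Theorems 5 and 7

**Removing the prior.** We use the following minimax theorem (Fan, 1953). Let $F$ be a real function on the product of a compact Hausdorff convex set and a convex set. If $F$ is convex and lower semicontinuous in the first argument and concave in the second, then $\min\sup F=\sup\min F$.

Let $\ell:\mathbb R\to\mathbb R$ be convex. Regard estimators $\hat f(D_N,z)\in[-b,b]$ as elements of $L^2(\mu^{\otimes(N+1)}\otimes\#)$, where $\#$ is counting measure on $\{0,1\}^N$. They form a weakly compact convex set. For each $r$, the risk $\mathbb E_r\mathbb E_\mu\ell(\hat f-\Delta_r)$ is convex and norm-continuous, hence weakly lower semicontinuous. The minimax risk is therefore attained, and it equals the supremum of the Bayes risks over finitely supported priors.

For each such prior, consider the estimator $N^{-1}\sum_{i<N}\hat f_i$. By convexity, its average risk is at most $\mathbb E\,\ell(\hat f_n(Z)-\Delta_r(Z))$. So any bound on this last quantity that is uniform in the prior is achieved by a single estimator for all $r\in\mathcal R$.

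**Theorem 5(i).** Take $\ell(u)=(|u|-\tau)_+$ and

$$\tau=\varepsilon/16,\qquad t=c\varepsilon/\sqrt C,\qquad\alpha=c^2\varepsilon/C.$$

Note that $(U+V-\tau)_+\le U^2/(4\tau)+V$. By Lemmas 9 and 10, some learner satisfies, for all $r\in\mathcal R$,

$$\mathbb E_r\mathrm{Reg}_r(\hat\pi)\le\varepsilon/8+Kc^2\varepsilon+K\varepsilon\Phi_c/N.$$

Choose $c$ small and $N$ a large constant multiple of $\Phi_c\ge1$. The right side is then at most $\varepsilon/4$, and Markov's inequality finishes the proof.

**Theorem 7.** Let $T_0$ index a bracket $[l,u]$ of width $t=c\varepsilon/\sqrt C$ containing $r$. Given $\mathcal G_0$, all possible values of $f$ lie in an interval of length

$$\omega=(u-l)(x,a_0)+(u-l)(x,a_1).$$

Since $\sigma$ is monotone, $f_0$ lies in the same interval. Hence $|f-f_0|\le\omega$, and $\mathbb E\omega^2\le4t^2$. By (8), the preceding argument applies with $U=|\hat f_n(Z)-f_0|+\omega$ and $V=0$.

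If $T_0$ instead indexes a supremum-norm ball of radius $c\varepsilon$, then $|f-f_0|\le4c\varepsilon\le\tau/2$ for $c\le1/128$. Thus

$$\ell(\hat f_n(Z)-f)\le(\hat f_n(Z)-f_0)^2/(2\tau).$$

We conclude by (8), Lemma 10 and Markov's inequality. □

### A.5 Proof of Lemma 11

We first record that

$$\kappa\le P(0)\le2\kappa,\qquad\tfrac12e^uP(0)\le P(u)\le e^uP(0)\quad(0\le u\le b).\tag{10}$$

By (2), $\mathrm{kl}(P(0)\|P(u))\le\frac12\gamma^2P(\gamma)\le3\kappa\gamma^2$ for $0\le u\le\gamma$. Two vectors $\omega$ that differ in one coordinate therefore give data laws with relative entropy at most $6N\kappa\gamma^2/(Cm)$. If $N\le Cm/(48\kappa\gamma^2)$, Pinsker's inequality bounds their total variation distance by $1/4$.

Let $w_j$ be the probability that $\hat\pi$ plays action $2$, conditionally on $\psi_j(x)=1$. Put $W=m^{-1}\sum_j|w_j-\omega_j|\in[0,1]$. The regret is at least $8\varepsilon W$. For uniform $\omega$, the total variation bound gives $\mathbb EW\ge3/8$. Hence $\mathbb P[W>1/8]\ge2/7>1/4$. □

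### A.6 Proof of Lemma 12

**Allocating entropy.** Let $J=|S'|$. The numbers $H(t_s)$ are nondecreasing in $s\in S'$. Let $h_s\ge0$ be their increments, so that $H(t_s)=\sum_{s'\in S',\,s'\le s}h_{s'}$. Put $A_s=h_s/s$. Because the levels are dyadic, $\Sigma\le2\sum_{s\in S'}A_s$.

Keep only the levels in $S''=\{s\in S':A_s\ge\Sigma/(4J)\}$. From now on $s$ ranges over $S''$. We have

$$A:=\sum_sA_s\ge\Sigma/4,\qquad h_s\ge A_s\ge16J.$$

Define

$$\rho_s=A_s/A,\qquad M_s=\lceil e^{h_s/2}\rceil,\qquad q_s=\frac{P(\gamma)-P(0)}{P(s)-P(0)}.$$

The choice of $q_s$ ensures that

$$(1-q_s)P(0)+q_sP(s)=P(\gamma).\tag{11}$$

Convexity of $P$ on $[0,b]$ gives $q_s\le\gamma/s\le1/2$. By (10), $P(\gamma)-P(0)\le2\gamma P(0)$ and $P(s)-P(0)\ge P(s)/2\ge e^sP(0)/4$. Consequently,

$$P(\gamma)-P(0)\le4\kappa\gamma,\qquad q_s\le8\gamma e^{-s},\qquad q_sP(s)\le8\kappa\gamma.\tag{12}$$

**The class.** A context is a pair $x=(s,\xi)$. The level $s$ has probability $\rho_s$, and $\xi_1,\dots,\xi_{M_s}$ are independent $\mathrm{Ber}(q_s)$ variables. Set $\xi_0=0$. For $\mathbf j\in\prod_s\{0,\dots,M_s\}$, define

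$$g_{\mathbf j}(s,\xi)=s\,\xi_{j_s}.$$

Let $\mathcal W$ consist of these functions and the constant $\gamma$.

**Its entropy.** Fix $t>0$. Replace $j_s$ by $0$ at all levels with $t_s\le t$. By (12), this moves $r_{g_{\mathbf j}}$ by a squared distance of at most

$$\sum_{s:\,t_s\le t}\rho_s\frac{s^2q_s}{2C}\le\sum_{s:\,t_s\le t}\rho_st_s^2\le t^2.$$

Counting negatives, $\pm r_\gamma$ and $\pm r_\dagger$, we obtain a cover of size at most $6\prod_{s:\,t_s>t}(M_s+1)$.

If the product is empty, this size is at most $e^{H(t)}$. Otherwise, let $s^*$ be the largest level in the product. Since $6(M_s+1)\le e^{h_s}$, the logarithm of the size is at most

$$\sum_{s\le s^*}h_s\le H(t_{s^*})\le H(t).$$

**Likelihood ratios.** Suppose $N\le CA/(384\kappa\gamma)$. Let $Q$ be the data law under $g\equiv\gamma$. Let $\bar Q$ be the average of the data laws under $g_{\mathbf j}$, with $\mathbf j$ uniform on $\prod_s\{1,\dots,M_s\}$.

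For one sample, set $L_{s,j}=1$ unless the sample has level $s$ and compares $\pm1$. In that case, set

$$L_{s,j}=\frac{P(s\xi_j)}{P(\gamma)}\ \text{ after an upset},\qquad L_{s,j}=\frac{1-P(s\xi_j)}{1-P(\gamma)}\ \text{ otherwise}.$$

Let $\Lambda_{s,j}$ be the product of $L_{s,j}$ over the $N$ samples, and let $\bar\Lambda_s=M_s^{-1}\sum_{j=1}^{M_s}\Lambda_{s,j}$. Then $d\bar Q/dQ=\prod_s\bar\Lambda_s$.

Under $Q$, condition on the levels, pairs and labels of all samples. The coordinates of the vectors $\xi$ keep their product law. Hence the variables $\Lambda_{s,j}$ are conditionally independent, and by (11) they have conditional mean $1$. Telescoping the product gives

$$2\,\mathrm{TV}(\bar Q,Q)\le\sum_s\mathbb E_Q|\bar\Lambda_s-1|.\tag{13}$$

**Truncation.** Split each $\Lambda_{s,j}$ according to whether it exceeds $T=e^{h_s/4}$, and centre both parts conditionally. The average of the small parts has conditional variance at most $T/M_s$. Therefore

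$$\mathbb E_Q|\bar\Lambda_s-1|\le\sqrt{T/M_s}+2\,\mathbb E_Q[\Lambda_{s,1};\Lambda_{s,1}>T]\le e^{-h_s/8}+2e^{-A_s/4}\big(\mathbb E_QL_{s,1}^{1+1/s}\big)^N.\tag{14}$$

The last expectation is the mean of $L_{s,1}^{1/s}$ under the one-sample law tilted by $L_{s,1}$. Consider a sample at level $s$ that compares $\pm1$. The ratio exceeds $1$ in only two cases:

- There is an upset and $\xi_1=1$. This has tilted conditional probability $q_sP(s)\le8\kappa\gamma$, and here $L_{s,1}^{1/s}\le e$.
- There is no upset and $\xi_1=0$. Here $L_{s,1}^{1/s}\le L_{s,1}\le1+8\kappa\gamma$, by (12) and $P(\gamma)\le1/2$.

It follows that

$$\mathbb E_QL_{s,1}^{1+1/s}\le1+\frac{2\rho_s}C\big(8(e-1)+8\big)\kappa\gamma\le1+\frac{48\rho_s\kappa\gamma}C.$$

By the choice of $N$, the $N$th power is at most $e^{A_s/8}$. So (14) is at most $3e^{-A_s/8}\le3e^{-2J}$. By (13),

$$\mathrm{TV}(\bar Q,Q)\le\tfrac32Je^{-2J}<\tfrac14.$$

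**Regret.** Let $w$ be the probability over contexts that $\hat\pi$ plays action $2$. Under $g\equiv\gamma$, the regret is at least $16\varepsilon(1-w)$. Every $g_{\mathbf j}$ vanishes with probability at least $1/2$, so under $g_{\mathbf j}$ the regret is at least $16\varepsilon(w-1/2)$.

Thus the learner fails under $\gamma$ when $w\le3/4$, and fails under every $g_{\mathbf j}$ when $w>3/4$. Finally,

$$Q[w\le3/4]+\bar Q[w>3/4]\ge3/4.$$

Some reward in the class therefore has failure probability at least $3/8$. Since $A\ge\Sigma/4$, the lemma follows. □

### A.7 Proof of the Lower Bounds in Theorems 5 and 7

We may assume $H$ is finite, by replacing it with $\min\{H,M\}$ and letting $M\to\infty$.

**The first term.** Let $t_0=64\varepsilon/\sqrt C$ and

$$m=\lfloor H(t_0)/\log2\rfloor-2\ge H(t_0)/3.$$

Apply Lemma 11 with $m$ equally likely contexts and their indicator functions. The class has at most $2^{m+2}\le e^{H(t_0)}$ elements, so its metric and bracketing entropies are at most $H(t)$ for $t<t_0$.

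All the rewards $r_g$ lie in one bracket of width $\gamma/\sqrt{2C}\le t_0$. For $t\ge t_0$, four balls or four brackets therefore cover the class. Lemma 11 now gives

$$N^\star\gtrsim C\,H(t_0)/(\kappa\varepsilon^2).\tag{15}$$

The same argument applies in the supremum norm with $t_0=64\varepsilon$, because the rewards $r_g$ have diameter $\gamma/2$ in that norm. This completes Theorem 7.

**The second term.** Take $S'=S$ for Theorem 5(ii). For (iii), let $S'$ consist of a level with the largest term. In both cases $|S'|^2\le1/\varepsilon$.

If $\Sigma<64|S'|^2$, then $C\Sigma/(\kappa\varepsilon)\le64C/(\kappa\varepsilon^2)$, and (15) already gives the claim. Otherwise, Lemma 12 gives $N^\star(H,\varepsilon)\gtrsim C\Sigma/(\kappa\varepsilon)$. The larger of this bound and (15) is at least half their sum. □

### A.8 Proof of Corollaries 13–16

**Corollary 13.** In $\sum_{s\in S}s^{-1-\beta}e^{\beta s/2}$, the terms with $s<b$ total at most $e^{\beta b/4}$. Up to constants depending on $\beta$, the sum is therefore equal to its term at $s=b$, which has order $B^{-1-\beta}\kappa^{-\beta/2}$. The rate follows from Theorem 5(i) and (iii).

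To contradict (1), fix $C=4$ and $\varepsilon=1/64$, and let $B\to\infty$. Our saturated problems require $\Omega_\beta(\kappa^{-1-\beta/2}B^{-1-\beta})$ samples, whereas (1) would give $O_\beta(\kappa^{-1})$.

The statement in [A] also assumes $\mathcal H(\mathcal R,\varepsilon/C)\ge4\log2$. To ensure this, add the constants $0,1/16,\dots,15/16$ to $\mathcal W$. The corresponding rewards are more than $2\varepsilon/C$ apart. This adds at most $32$ to each covering number and cannot decrease $N^\star$.

**Corollary 14.** For the upper bound, use Lemma 9 with $t=\sqrt\alpha$ equal to a small constant multiple of $\delta$. Since $(U+V)^2\le2U^2+2V^2$, the sum just computed shows that the stated number of samples gives mean squared error at most $\delta^2/4$. Remove the prior as in Appendix A.4, with $\ell(u)=u^2$, and apply Markov's inequality.

For the lower bound, suppose $\|f-\Delta_r\|_{L^2(\mu)}\le\delta$. Lemma 10 with $\tau=\sqrt C\delta/2$ gives $\mathrm{Reg}_r(\pi_f)\le2\sqrt C\delta$. Now apply Corollary 13 with $C=(128\delta)^{-2}\ge4$ and $\varepsilon=1/64$.

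**Corollary 15.** The upper bounds follow from Theorem 7 and these estimates, valid for $t\le B$.

- In (a), a volume argument gives $\mathcal H_\infty(\mathcal R,t)\le d\log(3B/t)$.
- In (b), write $M=UV^\top$ with $d\times k$ matrices satisfying $\|U\|_F\le B$ and $\|V\|_{\rm op}\le1$. Covering the factors at radii $t/2$ and $t/(2B)$ gives $\mathcal H_\infty(\mathcal R,t)\le2kd\log(6B/t)$.
- In (c), the radius-$R$ ball of $W^{\nu,2}([0,1]^d)$ has supremum-norm entropy $O_{\nu,d}((R/t)^{d/\nu})$ when $\nu>d/2$ (Birman and Solomjak, 1967). Apply this to each action.

For the lower bound in (c), split $[0,1]^d$ into $k^d$ equal cubes. Let the $\psi_j$ be rescaled copies of a fixed smooth $[0,1]$-valued bump that is supported inside a cube and equals $1$ on at least half of it. Then

$$\Big\|\gamma\sum_j\omega_j\psi_j\Big\|_{W^{\nu,2}}\le K_{\nu,d}\,\gamma k^\nu.$$

Take $k=\lfloor(R/(K_{\nu,d}\gamma))^{1/\nu}\rfloor$. If this is zero, use one cell and $\psi_1\equiv1$. Since $B\le R/2$, the Sobolev class contains $\mathcal R(\mathcal W)$. Lemma 11 applies with $m\gtrsim_{\nu,d}(R/\varepsilon)^{d/\nu}$.

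**Corollary 16.** The smallest radius in $\Phi_\lambda$ is $\lambda\eta$, where

$$\eta=\min\big\{\varepsilon/\sqrt C,\ be^{-b/2}\sqrt{\varepsilon/C}\big\}.$$

For $t\ge2\zeta$ we have $\mathcal H(\mathcal R,t)\le H(t/2)$. If $\varepsilon\ge K\varepsilon_\zeta$ with $K$ large, then $c\eta\ge2\zeta$. Theorem 5(i), applied to the profile equal to $H(t/2)$ for $t\ge2\zeta$ and to $\infty$ below, gives the first claim.

If $\varepsilon\le\varepsilon_\zeta/K$ with $K$ large, then $64\eta<\zeta$. Apply Theorem 5(iii) to the profile equal to $4\log2$ on $[\zeta,\infty)$ and to an arbitrarily large constant on $(0,\zeta)$. The resulting classes lie within $\zeta$ of at most $16$ rewards, and their sample complexities are unbounded. □
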